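# The Worst-Case Size of Accurate Factorizations in Entity Resolution, up to a Constant Loss of Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Two data providers hold different features about the same $m$ entities and link their rows before learning. Nock et al. (2018) bound the effect of linkage mistakes by writing the faulty permutation as a product of $T$ *accurate* swaps, and they expect $T=O(m)$ to suffice in all cases.

We show that it does not. We determine the worst case for every fixed number of features at each provider, when the factorization may be less accurate than the best one by a sufficiently large constant factor $K$. If the shuffled provider has one feature, or there are at most three features in total, the answer is one of $\Theta(m)$, $\Theta(m^{3/2})$, $\Theta(m^2)$, $\Theta(m^{7/3})$ and $\Theta(m^3)$. In every other case it is $2^{\Theta(m/K^2+\log m)}$, and here $K$ may also grow with $m$. The lower bounds hold for all $K\ge1$. With $O(\log m)$ features, we also construct samples on which the classifier learned with a regularized quadratic loss converges to the ideal one, and a factorization with vanishing error level $\xi$ exists, yet no guarantee of the form $\xi^p(T/m)^q$ with $q>0$ tends to zero, whichever factorization is used.

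## 1 Introduction

In federated learning over vertically partitioned data, two peers A and B must decide which of their records describe the same entity. This step, *entity resolution*, makes mistakes. The learner therefore sees a sample in which the records of B have been permuted.

Nock et al. [14], extending Hardy et al. [10], analyze these mistakes one swap at a time. They factor the permutation into $T$ swaps. Each swap must involve similar rows and similar records, and no row may ever hold a record far from its own. A number $\xi$ measures the tolerance in these conditions. Their bounds on classifiers, margins, losses and generalization all derive from an estimate of order $\xi T^2/m$.

Every permutation is a product of fewer than $m$ swaps, but those swaps need not be accurate. Nock et al. point this out, and judge it reasonable to assume that $T=O(m)$ in all cases [14, Section 2]. Their theorems do not use this assumption. It matters for their interpretation, because a small $\xi$ helps only if it is not paid for by a large $T$. This raises the question:

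<p align="center"><i>"if a permutation has an accurate factorization, how long must that factorization be?"</i></p>

The closest results come from reconfiguration. Swapping tokens freely along the edges of a graph takes $O(m^2)$ steps [17]. If the swapped tokens must also be adjacent in a second graph, one obtains friends-and-strangers graphs [5]. There, Jeong [12] found distances $e^{\Omega(m)}$, and reachability is PSPACE-complete [18], as it is for flips of perfect matchings [2]. These results concern exact adjacency in abstract graphs. They do not address the number of features, or whether the difficulty survives a larger tolerance. The second point is essential here, since doubling $\xi$ only doubles the bound of [14].

**Our contribution —** Suppose that A has $d_A$ features and B has $d_B$, where $d_A=0$ means that A holds only the labels. Suppose that a permutation has a factorization at some accuracy, and allow a factor $K$ more tolerance. For every sufficiently large constant $K$, the worst-case size of the shortest factorization is as follows.

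| | $d_B=1$ | $d_B=2$ | $d_B=3$ | $d_B\ge4$ |
|---|---|---|---|---|
| $d_A=0$ | $\Theta(m)$ | $\Theta(m^{3/2})$ | $\Theta(m^{7/3})$ | $2^{\Theta(m)}$ |
| $d_A=1$ | $\Theta(m^2)$ | $\Theta(m^3)$ | $2^{\Theta(m)}$ | $2^{\Theta(m)}$ |
| $d_A\ge2$ | $\Theta(m^2)$ | $2^{\Theta(m)}$ | $2^{\Theta(m)}$ | $2^{\Theta(m)}$ |

The lower bounds hold for every constant $K\ge1$. In the exponential cases we also find the trade-off between size and accuracy: polynomial size is guaranteed exactly when $K=\Omega(\sqrt{m/\log m})$. Finally, we exhibit a convergence that no improvement of the exponents in $\xi T^2/m$ to a bound $\xi^p(T/m)^q$, $q>0$, can detect.

The proofs view the mistakes as a flow on the data, and a factorization as a surface that this flow bounds. Several ingredients are borrowed.

- The homology class of a flow is a known obstruction to local moves for domino tilings [15] and quantum cellular automata [7, 9]. Freedman and Hastings [7] also allow the range to grow by a constant factor.
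- Repeated doubling of a cycle is a standard source of exponential growth [8], and it gives exponentially large fillings in abstract complexes [1].
- Our exponent $7/3=1+4/3$ is inspired by the four-thirds law for thick links [3, 4].
- Averaging over shifts of a grid goes back to Federer and Fleming [6].

Our main new tool turns a filling back into swaps. It works on arbitrary samples, without auxiliary records, and keeps every intermediate permutation accurate.

Section 2 gives definitions and Section 3 relates factorizations to fillings. Sections 4 and 5 state the polynomial and exponential bounds, and Section 6 returns to learning. Section 7 concludes. All proofs are in the Appendix.

## 2 Definitions

**Samples and factorizations —** The ideal observations are $x_i=(a_i,b_i)\in\mathbb R^{d_A}\times\mathbb R^{d_B}$ for $i=1,\dots,m$, with $d_A\ge0$, $d_B\ge1$ and $d=d_A+d_B$. Put $X_*=\max_i\|x_i\|_2$. Entity resolution returns a permutation $\pi$, meaning that *record* $j$, with value $b_j$, *sits* in *row* $\pi(j)$. The learner observes $\hat x_i=(a_i,b_{\pi^{-1}(i)})$. A *swap* interchanges the records in two rows. A *factorization* of size $T$ is a sequence of $T$ swaps leading from the identity to $\pi$.

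> **Definition 1** ([14]). A factorization is *$(\epsilon,\tau)$-accurate* if the following hold for all $w=(w_A,w_B)\in\mathbb R^d$. Whenever record $j$ sits in row $i$, at any stage,
> $$|(b_j-b_i)^\top w_B|\le\epsilon|x_i^\top w|+\tau\|w\|_2 .$$
> Whenever records $j,k$ are swapped between rows $u,v$,
> $$|(a_u-a_v)^\top w_A|\le\epsilon\max_{i\in\{u,v\}}|x_i^\top w|+\tau\|w\|_2,$$
> $$|(b_j-b_k)^\top w_B|\le\epsilon\max_{i\in\{j,k\}}|x_i^\top w|+\tau\|w\|_2 .$$

We then say that the factorization has *level* $\xi=\epsilon+\tau/X_*$. By Cauchy–Schwarz it is also $(0,\xi X_*)$-accurate, which is the same level. So nothing is lost by taking $\epsilon=0$. We write *$\tau$-accurate* for $(0,\tau)$-accurate: the three differences above have Euclidean norm at most $\tau$.

> **Definition 2.** Let $T(\pi,\tau)$ be the least size of a $\tau$-accurate factorization of $\pi$, or $\infty$ if there is none. For fixed $d_A,d_B$ and $K\ge1$, let $\mathcal T_K(m)$ be the maximum of $T(\pi,K\tau)$ over all samples of size $m$, all $\pi$ and all $\tau>0$ such that $T(\pi,\tau)<\infty$.

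In the proofs we use a simpler condition. A factorization is *$r$-local* if $\|b_j-b_i\|_\infty\le r$ whenever $j$ sits in $i$, and $\|a_u-a_v\|_\infty\le r$ whenever rows $u,v$ take part in a swap. Two swapped records successively occupy the same row, so
$$r\text{-accurate}\ \Longrightarrow\ r\text{-local}\ \Longrightarrow\ 2\sqrt d\,r\text{-accurate}.\tag{1}$$
Unless stated otherwise, distances are in the maximum norm and implied constants depend only on $d$.

**Complexes and fillings —** A *complex* $P$ is a finite union of closed cells of the unit grid in $\mathbb R^d$. Its 2-dimensional cells are its *squares*. Chains are finite integer combinations of oriented cells, $\partial$ is the boundary map, and norms of chains are norms of their coefficient vectors. A *cycle* is a 1-chain with zero boundary.

An edge is an *A-edge* or a *B-edge* according to which peer owns its direction. We write $z_B$ for the part of a 1-chain $z$ on B-edges. An *A-cycle* is a cycle made of A-edges. If $d_A\le1$, every A-cycle is zero. For a 1-chain $z$, define
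$$\mathrm{Fill}_P(z)=\min\{\|F\|_1:\ F\text{ is a 2-chain of }P,\ (\partial F)_B=z_B\},$$
with $\min\emptyset=\infty$. The *width* of a walk is the diameter of its projection on $\mathbb R^{d_B}$.

**The error flow —** Let $[x]$ be obtained by rounding each coordinate $t$ of $x$ to $\lfloor t+1/2\rfloor$. For $\delta\le1/4$, let $\square_\delta(x)$ be the grid cell whose vertices are the roundings of the points within distance $\delta$ of $x$. A complex that contains $x$ also contains $\square_\delta(x)$.

Fix a shortest lattice path between every two grid vertices, and let $\langle x,x'\rangle$ be that path oriented from $[x]$ to $[x']$. The *error flow* of $\pi$ is
$$\zeta(\pi)=\sum_i\langle\hat x_i,x_i\rangle .$$
It uses only B-edges.

## 3 Analyzing factorizations via fillings

When the grid is coarser than the tolerance, each swap sweeps a bounded area near the data.

**Theorem 3.** *Let $\delta\le1/4$, and let the complex $P$ contain every $\square_\delta(x_i)$. If $\pi$ has a $(\delta/2)$-local factorization of size $T$, then $\mathrm{Fill}_P(\zeta(\pi))=O(T)$. Moreover, for every $j$, a path of A-edges of $P$ joins $[x_j]$ to $[\hat x_{\pi(j)}]$.*

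(Proof in Appendix, Section 8.1.) When the grid is finer than the tolerance, there is a converse.

**Theorem 4.** *There is an integer $N=N(d)$ with the following property. Let $P$ be a complex, and suppose that:*

*(i) each row $i$ is assigned a vertex $\nu(i)$ of $P$ within distance $2$ of $x_i$, and every vertex receives at least $N$ rows;*

*(ii) for each $j$, $W_j$ is a walk in $P$ from $\nu(j)$ to $\nu(\pi(j))$, of width at most $9$, using each edge at most $3$ times;*

*(iii) $\sum_jW_j=\partial F+\eta$, where $F$ is a 2-chain and $\eta$ an A-cycle of $P$.*

*Then $\pi$ has an $80$-local factorization of size $O\big(\|F\|_1+H^2(m+\|\eta\|_1)\big)$. Here $H=1$ if $d_A=0$, and otherwise $H\le m$ is the number of vertices of $P$.*

(Proof in Appendix, Section 8.2.) The difficulty is capacity. The coefficients of $F$ may be exponentially large, while a vertex may have only $N$ records with which to carry flow. We therefore remove all parts of $F$ at proportional speeds, so that the current flow stays close to a fraction of the initial one.

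## 4 Polynomial sizes with few features

**Theorem 5.** *Define $e$ as follows.*

| $(d_A,d_B)$ | $(0,1)$ | $(0,2)$ | $(d_A\ge1,\ 1)$ | $(0,3)$ | $(1,2)$ |
|---|---|---|---|---|---|
| $e$ | $1$ | $3/2$ | $2$ | $7/3$ | $3$ |

*For every fixed $K\ge1$, $\mathcal T_K(m)=\Omega(m^e)$ as $m\to\infty$, with a constant depending on $K$. There is a constant $K_0(d)$ such that $\mathcal T_K(m)=O(m^e)$ for all $K\ge K_0(d)$.*

(Proof in Appendix, Sections 8.3 and 8.4.) The two largest exponents come from the same shape. The data lie on a membrane and on a long pipe that passes through it many times, always in the same direction. The mistakes circulate along the rim of the membrane. To undo them, the flow must travel down the pipe once for each crossing.

## 5 Exponential sizes from four features on

With a fourth feature, a bounded piece of data can double a flow, and such pieces can be chained.

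**Theorem 6.** *Let $d_B\ge2$, $d\ge4$ and $m\ge3$. For all $K\ge K_0(d)$,*
$$\log\mathcal T_K(m)=\Theta\!\left(\frac m{K^2}+\log m\right),$$
*with constants depending only on $d$. The lower bound holds for all $K\ge1$.*

(Proof in Appendix, Sections 8.3 and 8.4.) Theorems 5 and 6 together cover every pair $(d_A,d_B)$. Two features per peer already force exponential size, and a loss of accuracy as large as $m^{0.49}$ does not restore polynomial size.

## 6 Consequences for learning bounds

The expectation $T=O(m)$ is correct in one restricted sense. If both $d$ and the level $\xi$ are fixed, and we may lose a factor $K_0(d)$ in accuracy, then linear size suffices, with a constant depending on $d$ and $\xi$ (Section 8.3). With logarithmically many features, even a fixed level does not help.

**Theorem 7.** *There are absolute constants $c,C>0$ with the following property. For all $m$ and all $\xi_0\in[Cm^{-1/2},c]$, there are a sample with $d_A=2$ and $d_B=O(\log m)$, and a permutation $\pi$, such that:*

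*(i) $\pi$ has a factorization of level $\xi_0$;*

*(ii) every factorization of $\pi$ of level at most $c$ has size $T\ge2^{c\xi_0^2m}$;*

*(iii) every factorization of $\pi$, of size $T$ and level $\xi$, has $T\ge cm$ and $\xi\ge c\xi_0$.*

(Proof in Appendix, Section 8.5.) Now consider a Ridge-regularized Taylor loss as in [14], with labels $y_i\in\{-1,1\}$:
$$\alpha_0+\frac{\alpha_1}m\sum_iy_i\theta^\top x_i+\frac{\alpha_2}m\sum_i(\theta^\top x_i)^2+\gamma\,\theta^\top\Gamma\theta .$$
Assume that $\alpha_2>0$ and $\gamma\Gamma\succeq\alpha_2X_*^2I$. Let $\theta^*$ minimize this loss, and let $\hat\theta$ minimize it with $\hat x_i$ in place of $x_i$.

**Corollary 8.** *Take $\xi_0=(\log m)/\sqrt m$ in Theorem 7, with $m$ large, and take any labels that are constant on each cycle of $\pi$. Then*
$$\|\hat\theta-\theta^*\|_2\le\frac{3\log m}{\sqrt m}\,\|\theta^*\|_2 .$$
*However, for all fixed $p\ge0$ and $q>0$, the infimum of $\xi^p(T/m)^q$ over all factorizations of $\pi$ stays bounded away from zero as $m\to\infty$.*

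(Proof in Appendix, Section 8.5.) In this example no record is linked across classes, the accuracy assumption of [14] holds at a vanishing level, and the learned classifier converges. The estimate $\xi T^2/m$ cannot show this. Neither could a sharpened estimate such as $\xi T/m$ or $\xi^2T/m$.

## 7 Discussion and conclusion

Our results can be summarized in one sentence:

<p align="center"><i>"the size of an accurate factorization is governed by the area needed to fill the mistakes within the data, and this area can be huge while the mistakes are harmless".</i></p>

None of this contradicts the theorems of [14]. It refutes their expectation about $T$, and it limits what can be gained by sharpening bounds stated in terms of $\xi$ and $T$.

Two questions remain open. First, our upper bounds need $K\ge K_0(d)$, and we do not know whether $\mathcal T_1(m)$ is polynomial when $d_B=2$ and $d_A=0$. Second, our examples are worst cases. It would be useful to know the size of factorizations for permutations returned by common matching algorithms on random data.

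## 8 Appendix: table of contents

- 8.1 Proof of Theorem 3
- 8.2 Proof of Theorem 4
- 8.3 Proof of the upper bounds in Theorems 5 and 6
- 8.4 Proof of the lower bounds in Theorems 5 and 6
- 8.5 Proofs of Theorem 7 and Corollary 8

We often use the following operation. Given distinct rows $u_0,\dots,u_n$, we can *exchange* the records in $u_0$ and $u_n$ by $2n-1$ swaps between consecutive rows: carry the first record to $u_n$, then carry the other back. All remaining records end where they started.

### 8.1 Proof of Theorem 3

Consider a swap that moves record $j$ from row $u$ to row $v$, and record $k$ from $v$ to $u$. The six points
$$(a_u,b_k),\quad x_u,\quad(a_u,b_j),\quad(a_v,b_j),\quad x_v,\quad(a_v,b_k)$$
are all within distance $\delta$ of $x_u$. Join them in this cyclic order by the paths $\langle\cdot,\cdot\rangle$. This gives a cycle of length at most $6d$ in the cell $\square_\delta(x_u)$, where it bounds a 2-chain of norm $O(1)$.

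The B-part of this cycle is exactly the change in $\zeta$ caused by the swap. Since $\zeta(\mathrm{id})=0$, summing over the swaps proves the first claim. The path $\langle(a_u,b_j),(a_v,b_j)\rangle$ consists of A-edges of $P$. Concatenating these paths over the swaps that move $j$ proves the second claim. ∎

### 8.2 Proof of Theorem 4

We use two known facts.

- **Independent transversals** [11]. In a graph of maximum degree at most $2$, given disjoint vertex sets of size $4$, there is an independent set with one vertex in each.
- **Rounding of circulations** (total unimodularity, see [16]). In any graph, a real cycle can be turned into an integer cycle by rounding each coefficient up or down.

We transform $\pi$ into the identity. Reversing the swaps then gives the factorization.

**Blocks and hubs.** The *block* of a vertex $p$ is $\nu^{-1}(p)$, of size $n_p\ge N$. The *home* of record $j$ is $\nu(j)$. We define two kinds of vertex sets, called *hubs*.

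- Each edge of $P$ gives a *small* hub, consisting of its two endpoints.
- For each $\beta\in\mathbb Z^{d_B}$, take the subgraph of the 1-skeleton of $P$ induced by the vertices whose B-part is within $18$ of $\beta$. Each of its components is a *large* hub.

Every vertex lies in at most $\Delta=2d+37^d$ hubs. Set $N=4(\Delta^2+1)$. Large hubs have $O(H)$ vertices. Every edge and every square of $P$ has all its vertices in some large hub.

Two records sitting in blocks of a hub $h$ can be exchanged with $O(|h|)$ swaps: follow a path in $h$, using one row from each intermediate block. Each of these swaps involves rows at distance at most $5$.

Between the operations below, the home and the current vertex of each record will lie in a common large hub. Each operation will act only on the rows of one large hub. The B-parts of those rows have diameter at most $40$. Hence the whole sequence is $80$-local.

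**Step 1: making room.** Join $j$ to $\pi(j)$ whenever they differ, and choose $N/4$ disjoint sets of four rows in each block. The first fact gives an independent set $J$ with $N/4$ elements in each block.

For each $j\in J$ with $\pi(j)\neq j$, exchange the records in rows $j$ and $\pi(j)$, through a large hub containing $W_j$. These pairs of rows are disjoint. Record $j$ returns to row $j$, and record $k=\pi^{-1}(j)\notin J$ moves to row $\pi(j)$. Append $W_j$ to $W_k$, then replace $W_j$ by the empty walk.

This costs $O(Hm)$ swaps and preserves $\sum_jW_j$. Each walk $W_j$ still leads from the home of $j$ to its current vertex. It has width at most $18$, so it lies in a large hub $h_j$, and it uses each edge at most $6$ times.

**Step 2: operations on flows.** Let $\mathcal G$ be the bipartite incidence graph of vertices and hubs. We regard 1-chains of $P$ as chains of $\mathcal G$, through the small hubs.

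In a *state*, each record is either *idle*, in which case it sits in its home block, or *assigned* to a hub $h$ containing both its home $p$ and its current vertex $q$. An assigned record *uses* the arcs $p\to h\to q$. The sum $g$ of all used arcs is the *flow* of the state. It is a cycle of $\mathcal G$, because each block holds as many assigned records as it is home to.

A state is *reduced* if no edge of $\mathcal G$ is used in both directions. The number of assigned records with home $p$ is at least
$$\mathrm{load}_p(g)=\tfrac12\sum_{h\ni p}|g(p,h)|,$$
with equality in a reduced state. We use two operations.

*Cancel.* Suppose that $j$ uses $p\to h$ and $k$ uses $h\to p$. If $j\ne k$, exchange them through $h$. Record $j$ now sits in its home block, and we declare it idle. This removes one use of each of the two arcs and leaves all other arc counts unchanged. It costs $O(|h|)$ swaps.

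*Push.* Suppose that the state is reduced and $\mathrm{load}_p(g)<n_p$ for all $p$, so that every block holds an idle record. Let $p_1,h'_1,\dots,p_n,h'_n$ be a simple oriented cycle of $\mathcal G$ whose hubs are all contained in one large hub. Choose an idle record at each $p_i$. With $n-1$ exchanges through the hubs $h'_i$, move the record at $p_i$ to $p_{i+1}$, cyclically, and assign it to $h'_i$. Then cancel, at most once on each edge of the cycle. The state is reduced again, and the cycle has been added to $g$. The cost is $O(\sum_i|h'_i|)$.

After Step 1, declare the records of $J$ idle and assign every other record $j$ to $h_j$. Reduce this state by at most $m$ cancellations. Its flow $g_0$ satisfies
$$\mathrm{load}_p(g_0)\le n_p-N/4\quad\text{for all }p.\tag{2}$$

**Step 3: decomposing the flow.** For a large hub $h$, let $\mathcal G_h$ be the subgraph of $\mathcal G$ formed by the node $h$, the vertices in $h$, and the small hubs contained in $h$. It has $O(H)$ edges.

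The path of record $j$ through $h_j$, minus $W_j$, is a cycle of $\mathcal G_{h_j}$. For $j\in J$, that path is zero as a chain. Each connected piece of $\eta$ has constant B-part, so it too is a cycle of some $\mathcal G_h$. Grouping these cycles by hub and using (iii), we obtain
$$g_0=\sum_\sigma F(\sigma)\,\partial\sigma+\sum_{h\text{ large}}\eta_h,\qquad\sum_h\|\eta_h\|_\infty\le7m+\|\eta\|_1,\tag{3}$$
where $\eta_h$ is a cycle of $\mathcal G_h$. Call the nonzero summands in (3) *terms*. Each edge of $\mathcal G$ lies in the support of at most $\Delta$ terms.

**Step 4: removing the flow.** For a term $w$, put $n_w=\|w\|_\infty$. For $0\le k\le n_w$, let $w^k$ be an integer cycle obtained by rounding $(k/n_w)w$. Thus $w^{n_w}=w$ and $w^0=0$.

Process the pairs $(w,k)$ with $k\ge1$ in order of nonincreasing $t=k/n_w$. To process a pair, write $w^{k-1}-w^k$ as a sum of simple cycles that agree with it in sign on every edge, and push them one by one.

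While a pair with value $t$ is being processed, the current value of every term $w'$ is within $2$ of $tw'$ on each edge, and is zero outside the support of $w'$. The current flow $g$ is therefore within $2\Delta$ of $tg_0$ on each edge. By (2),
$$\mathrm{load}_p(g)\le n_p-N/4+\Delta^2<n_p .$$
So every push is possible.

For a term coming from a square, each pair needs one push, of cost $O(1)$. For a term $\eta_h$, the difference $w^{k-1}-w^k$ has bounded coefficients on $O(H)$ edges. It needs $O(H)$ pushes, each of cost $O(H)$. By (3), the total cost is $O(\|F\|_1+H^2(m+\|\eta\|_1))$.

At the end the state is reduced and its flow is zero, so all records are idle. Fewer than $m$ swaps inside blocks then reach the identity. ∎

### 8.3 Proof of the upper bounds in Theorems 5 and 6

#### 8.3.1 One shuffled feature

Let $d_B=1$, and rescale so that $\pi$ has a $1$-local factorization. Call rows $u,v$ adjacent if $\|a_u-a_v\|_\infty\le1$. For a threshold $\vartheta\in3\mathbb Z$, call a value *high* if it is at least $\vartheta$, and *low* otherwise. Let $Q$ be a component of the graph induced on the rows with $|b_i-\vartheta|\le1$.

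If a swap involves a high record and a low record, both its rows have values within $1$ of $\vartheta$, so they lie in the same component. The number of high records sitting in $Q$ is therefore invariant. Hence, under $\pi$, $Q$ has as many low rows holding high records as high rows holding low records. Pair these rows and exchange their records along paths in $Q$. Do this for all $\vartheta$ and $Q$; the sets of rows involved are disjoint.

Now each record with value in $[\vartheta,\vartheta+3)$ sits in a row with value in the same interval. It is connected to its own row through rows with values in $[\vartheta-1,\vartheta+4]$, by its original trajectory and the path used to exchange it. So at most $m$ further exchanges, along paths of such rows, restore the identity.

The sequence is $8$-local, so by (1) it is accurate enough when $K\ge16\sqrt d$. It consists of $O(m)$ exchanges. Each costs fewer than $2m$ swaps, and a single swap if $d_A=0$. This gives $O(m^2)$ and $O(m)$ respectively.

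#### 8.3.2 Small fillings

**Lemma 9.** *Let $z$ be a cycle in a complex $P$ with $s$ squares, and suppose that $\mathrm{Fill}_P(z)<\infty$. Then*
$$\mathrm{Fill}_P(z)\le s\,2^s(s+\|z_B\|_1).$$
*For $(d_A,d_B)=(0,2)$, $(0,3)$ and $(1,2)$, we also have $\mathrm{Fill}_P(z)=O(s^f\|z_B\|_1)$, with $f=1/2$, $4/3$ and $2$ respectively.*

*Proof.* The first bound is the usual determinant argument [16]. The system $(\partial F)_B=z_B$ has $s$ columns, each of Euclidean norm at most $2$. Apply Cramer's rule and Hadamard's inequality to a maximal nonsingular submatrix. This gives a real solution with entries at most $2^s\|z_B\|_1$ in absolute value. It also gives at most $s$ integer vectors that span the real kernel and have entries at most $2^s$. An integer solution differs from the real one by a real combination of these vectors. Subtracting the integer parts of its coefficients proves the bound.

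In the three special cases $d_A\le1$, so $z=\partial F_0$ for a 2-chain $F_0$ of $P$. We may assume that $s\ge1$ and that $P$ is the union of its squares. Let $\mathcal N$ be the set of $d$-dimensional grid cubes that meet $P$, and let $\Sigma$ be the set of their squares. Then $|\Sigma|=O(s)$.

We first construct a 2-chain $G$ of the whole grid with $\partial G=z$, for which $\omega=\sum_{\sigma\in\Sigma}|G(\sigma)|$ is small. Choose $w$ uniformly in $\{0\}\times\{0,\dots,k-1\}^{d-1}$. Translate $z$ to $z+w$ by unit steps. Then translate it along the first axis into a half-space disjoint from $\Sigma$, and fill it there. Let $G$ consist of the swept squares and this last filling.

In the second translation, edges parallel to the first axis sweep nothing. Any other edge sweeps a given square for at most one value of $w$. So for some $w$,
$$\omega\le(d-1)(k-1)\|z\|_1+|\Sigma|\,k^{1-d}\|z'\|_1,$$
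where $z'$ is the part of $z$ not parallel to the first axis. If $d_A=0$, taking $k=\lceil s^{1/d}\rceil$ gives $\omega=O(s^{1/d}\|z_B\|_1)$. In case $(1,2)$ the first axis belongs to A, and $k=1$ gives $\omega=O(s\|z_B\|_1)$.

In the plane, fillings are unique, so $F_0=G$ and we are done. For $d=3$ it remains to show that $\mathrm{Fill}_P(z)\le3s\omega$.

Write $F_0-G=\partial V$ for a 3-chain $V$, viewed as a function on cubes. Join two cubes of $\mathcal N$ if they share a square that is not in $P$. Across such a square $\sigma$, the function $V$ jumps by $|G(\sigma)|$. Hence $V$ varies by at most $\omega$ on each component $\mathcal A$ of this graph.

Let $\partial\mathcal A$ be the boundary of the sum of the cubes in $\mathcal A$. Each of its squares either belongs to $P$, or is a face of a cube outside $\mathcal N$ and so is disjoint from $P$. These two parts of $\partial\mathcal A$ share no edge. Therefore the part $Z_{\mathcal A}$ in $P$ has zero boundary.

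Choose a value $V_{\mathcal A}$ taken by $V$ on $\mathcal A$, and put $F=F_0-\sum_{\mathcal A}V_{\mathcal A}Z_{\mathcal A}$. Then $F$ lies in $P$ and $\partial F=z$. On the squares of $P$ we have $F=G+\partial V'$, where $V'=V-V_{\mathcal A}$ on $\mathcal A$. Both cubes beside such a square are in $\mathcal N$, where $|V'|\le\omega$. So every coefficient of $F$ has absolute value at most $3\omega$. ∎

#### 8.3.3 Finalizing the upper bounds

Let $\pi$ have a $\tau$-accurate factorization. Rescale so that $K\tau=160\sqrt d$. By (1), it suffices to find a short $80$-local factorization. Put $\delta=2\tau=320\sqrt d/K$ and $M=7^dN$. Choose $K_0$ so that $\delta\le1/(2M)$ for all $K\ge K_0$.

Join two rows if their observations are within distance $\delta$. Every swap of the given factorization acts on joined rows. We may therefore treat each component separately and add the sizes. A component with fewer than $M$ rows has diameter at most $1/2$, and any shortest factorization will do for it. So assume that the graph is connected and $m\ge M$.

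*The complex.* Translate the data by a uniform vector in $[0,1]^d$, and put $P=\bigcup_i\square_\delta(x_i)$. The cell $\square_\delta(x_i)$ extends in each direction independently with probability $2\delta$. It thus contains a square with probability $O(\delta^2)$. Fix a translation for which $P$ has $s=O(m/K^2)$ squares.

*The assignment.* For each vertex $p$ of $P$, choose a row $i$ with $p\in\square_\delta(x_i)$, and a connected set $S_p$ of $M$ rows containing $i$. All rows of $S_p$ are within $3/2$ of $p$, so $S_p$ meets at most $7^d-1$ other sets $S_q$. We can therefore choose greedily $N$ rows from each $S_p$, all distinct, and set $\nu=p$ on them. For every remaining row, set $\nu(i)=[x_i]$. This gives condition (i) of Theorem 4.

*The walks.* If rows $i,i'$ are joined, then $\langle x_i,x_{i'}\rangle$ lies in $\square_\delta(x_i)$. Since each $S_p$ is connected, every row $i$ has a simple path $R_i$ in $P$ from $[x_i]$ to $\nu(i)$ that stays within distance $2$ of $\nu(i)$. Let $W_j$ be the concatenation of:

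1. the reverse of $R_j$;
2. a simple path of A-edges from $[x_j]$ to $[\hat x_{\pi(j)}]$, given by Theorem 3;
3. the path $\langle\hat x_{\pi(j)},x_{\pi(j)}\rangle$;
4. the path $R_{\pi(j)}$.

This walk has width at most $4+1+4=9$ and uses each edge at most $3$ times, which gives (ii).

*The filling.* In the cycle $z=\sum_jW_j$, the paths $R_i$ cancel. Hence $z_B=\zeta(\pi)$, $\|z_B\|_1\le dm$ and $\|z\|_1=O(Hm)$. By Theorem 3, $\mathrm{Fill}_P(z)$ is finite. Let $F$ attain it. Then $\eta=z-\partial F$ is an A-cycle with $\|\eta\|_1\le\|z\|_1+4\|F\|_1$, which gives (iii).

If $d_A\le1$, then $\eta=0$. Theorem 4 and Lemma 9 give sizes $O(m^{3/2})$, $O(m^{7/3})$ and $O(m^3)$ in cases $(0,2)$, $(0,3)$ and $(1,2)$. In general they give $m^{O(1)}2^{O(m/K^2)}$. ∎

**Remark.** If the level $\xi=\tau/X_*$ is fixed, the rescaled data have bounded diameter. Then $s$ and $H$ are bounded in terms of $d$ and $\xi$, and the same estimates give size $O(m)$, as claimed in Section 6.

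### 8.4 Proof of the lower bounds in Theorems 5 and 6

Adding features that are identically zero changes nothing, so lower bounds pass to larger $d_A$ and $d_B$.

An $m$-cycle on points within distance $\tau$ of each other, in Euclidean norm, shows that $\mathcal T_K(m)\ge m-1$ in all cases.

For case $(1,1)$, take $x_i=(i,i/m)$ and $\pi(j)=m+1-j$. Swaps of consecutive rows give a $1$-accurate factorization. The records must travel a total distance $\Omega(m^2)$ along the A-axis, and a $K$-accurate swap contributes at most $2K$. So $\mathcal T_K(m)=\Omega(m^2/K)$.

#### 8.4.1 From complexes to samples

**Lemma 10.** *Let $P$ be a union of $s$ squares. Let $z$ be a simple closed lattice curve that bounds in $P$ and has $\ell\ge1$ B-edges. Let $\mu\ge1$ be an integer, let $K\ge1$, and put $L=\lceil1280\sqrt d\,K\rceil$. For every $m\ge Ns(L+1)^2+\mu\ell L$, there are a sample of $m$ points of $P$ and a permutation $\pi$ such that*
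$$T\big(\pi,\tfrac1{8K}\big)<\infty,\qquad T\big(\pi,\tfrac18\big)=\Omega\big(\mathrm{Fill}_P(\mu z)\big).$$
*Exactly $\mu\ell L$ records are misplaced, and each of them has $\|b_j-b_{\pi(j)}\|_2=1/L$.*

*Proof.* Subdivide $P$ into a fine grid of side $1/L$. Put at least $N$ rows at each fine vertex, $m-\mu\ell L$ in total, all fixed by $\pi$.

Next, add one row at the terminal point of each fine B-edge of $z$. Let $\pi$ send the record of each new row to the next new row along $z$. Make $\mu$ separate copies of this family.

For a misplaced record, let $W_j$ be its arc of $z$, which consists of some A-edges followed by one fine B-edge. Give the other records empty walks. These walks sum to $\mu z$, which bounds. Theorem 4, applied in units of $1/L$, gives an $(80/L)$-local factorization. By (1), it is $1/(8K)$-accurate.

If row $i$ was added at the end of a fine B-edge, then $\hat x_i$ is the start of that edge. Among the $L$ fine edges that make up a unit edge, exactly one has endpoints with different roundings. So in the original grid, $\zeta(\pi)=\mu z_B$. Theorem 3 with $\delta=1/4$ gives the lower bound. ∎

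For case $(0,2)$, take $P=[0,k]^2$, let $z$ be its boundary, and let $\mu=k$. The only filling has norm $k^3$. For fixed $K$ we may take $k=\Theta(\sqrt m)$, which gives $\Omega(m^{3/2})$.

#### 8.4.2 Three features: a coiled pipe

Fix integers $k,l\ge1$. Consider the planar spiral whose $i$-th turn, for $i=1,\dots,k$, passes through
$$(i,0),\ (i,i),\ (-i,i),\ (-i,-i),\ (i+1,-i),\ (i+1,0).$$
It is a simple lattice path from $(1,0)$ to $(k+1,0)$. Its mirror image in the first axis, traversed backwards, leads from $(k+1,0)$ to $(1,0)$. Both paths cross the negative first axis at $(-1,0),\dots,(-k,0)$, always with decreasing second coordinate.

Place these two spirals alternately at heights $1,\dots,l$ in $\mathbb Z^3$, starting with the outward one, and connect them by unit vertical edges. Finish with a vertical *tail* of $k^2l$ edges. The result is a simple path of length $O(k^2l)$.

Let $Q_1,\dots,Q_n$ be the cubes $2p+[0,1]^3$, where $p$ runs in order through the vertices and edge midpoints of this path. Two of these cubes share a square exactly when they are consecutive. Let $D$ be the oriented rectangle
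$$[-2k-1,0]\times\{0\}\times[1,2l+2],$$
and let $z=\partial D$. The squares of $D$ that are faces of these cubes are the $kl$ *holes* $[-2i,-2i+1]\times\{0\}\times[2j,2j+1]$, for $1\le i\le k$ and $1\le j\le l$. Each hole separates two consecutive cubes, and all holes are crossed in the same direction.

Let $P$ consist of the squares of $D$ other than the holes, and the squares of $\partial(Q_1+\dots+Q_n)$ other than the bottom face of $Q_1$. It has $O(k^2l)$ squares.

The curve $z$ bounds in $P$. Indeed, a hole between $Q_t$ and $Q_{t+1}$ can be cancelled from $D$ by adding $\pm\partial(Q_{t+1}+\dots+Q_n)$, whose other squares all lie in $P$.

Now let $F$ be any 2-chain of $P$ with $\partial F=\mu z$, and write $F-\mu D=\partial V$. The function $V$ vanishes far away and does not jump across squares outside $P\cup D$. Following the column below $Q_1$ shows that $V(Q_1)=0$. Along the pipe, $V$ jumps only at the holes, each time by $\mu$ and with the same sign. So $|V|=\mu kl$ on the tail. Above the rectangle, $V=0$ on the cubes beside the tail, as one sees by following horizontal rays. Hence at least $k^2l$ squares have coefficient $\pm\mu kl$ in $F$. For $d_A\le1$, this proves
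$$\mathrm{Fill}_P(\mu z)\ge\mu k^3l^2 .$$

We apply Lemma 10 with $K$ fixed.

- *Case $(0,3)$.* Take $l=k$ and $\mu=k^2$. Then $s=O(k^3)$ and $\mu\ell=O(k^3)$, so we may take $k=\Theta(m^{1/3})$. The filling has norm at least $k^7=\Omega(m^{7/3})$.
- *Case $(1,2)$.* Give the vertical axis to A, and take $k=1$ and $\mu=l$. Then $\ell=6$ and $s=O(l)$, so we may take $l=\Theta(m)$. The filling has norm at least $l^3=\Omega(m^3)$.

This completes the proof of Theorem 5. ∎

#### 8.4.3 Four features: a chain of doublers

In $\mathbb R^3$, for $i,j\in\{0,1\}$, let $\sigma_{ij}=[i,i+1]\times\{j\}\times[0,1]$. Orient these four parallel squares alike, and put $o_{ij}=\partial\sigma_{ij}$. Let $U_i$ be the tube formed by the other four faces of the cube $[i,i+1]\times[0,1]^2$, oriented so that $\partial U_i=o_{i1}-o_{i0}$.

Start from $z_0=o_{00}$, and define cycles $z_t$ and 2-chains $S_t$ as follows.

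| $t$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $S_t$ | $\sigma_{10}$ | $U_1$ | $\sigma_{01}$ | $-\sigma_{11}$ | $-U_0$ |
| $z_t$ | $o_{00}+o_{10}$ | $o_{00}+o_{11}$ | $o_{00}+o_{01}+o_{11}$ | $o_{00}+o_{01}$ | $2o_{00}$ |

Continue with $S_{t+5}=2S_t$ and $z_{t+5}=2z_t$ up to index $5n$. End with $S_{5n+1}=-2^n\sigma_{00}$ and $z_{5n+1}=0$. Then $\partial S_t=z_t-z_{t-1}$ for all $t$. In $\mathbb R^4$, put
$$F_*=\sum_{t=1}^{5n+1}\big(z_{t-1}\times[t-1,t]-S_t\times\{t\}\big),$$
where the cylinder is oriented to have boundary $z_{t-1}\times\{t-1\}-z_{t-1}\times\{t\}$. The boundaries telescope, so $\partial F_*=z:=o_{00}\times\{0\}$. Let $P$ be the support of $F_*$. It has $O(n)$ squares.

*No nonzero 2-chain of $P$ has zero boundary.* Suppose that $Z$ is one. List the cylinders and the pieces $S_t\times\{t\}$ in the order of the sum, and consider the first one on which $Z$ is nonzero.

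It cannot be a cylinder, because each initial edge of a cylinder lies in just one of its squares and in no later piece. So it is some $S_t\times\{t\}$, and the restriction $Z'$ of $Z$ to this piece has its boundary in the support of $z_t\times\{t\}$.

If the piece is a tube, then $Z'$ is a multiple of the tube, since $z_t$ has no edge parallel to the second axis. Otherwise the piece is a single square. Either way, $\partial Z'$ has the same support as $\partial S_t\times\{t\}$. But $\partial S_t$ contains an edge absent from $z_t$. For $t=1,\dots,5$, take the edge parallel to the third axis above $(1,0)$, $(2,0)$, $(1,1)$, $(2,1)$ and $(0,1)$ respectively. These choices repeat with period $5$, and for $t=5n+1$ any edge will do. This is a contradiction.

So $\mu F_*$ is the only 2-chain of $P$ with boundary $\mu z$. Its coefficient on the last square is $-\mu2^n$.

Now give the first $d_A\in\{0,1,2\}$ coordinates to A, and let $F$ be a 2-chain of $P$ with $(\partial F)_B=\mu z_B$. If $d_A\le1$, then $F=\mu F_*$. If $d_A=2$, consider the A-edges of $P$ with given third and fourth coordinates. Edges parallel to the second axis occur only in tubes. So the only possible simple cycle among them is the boundary of the top or bottom face of a tube. The A-cycle $\mu z-\partial F$ therefore equals $\partial F'$ for some $F'$ supported on tubes. Then $F+F'=\mu F_*$, so $F$ still has coefficient $-\mu2^n$ on the last square. In all three cases,
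$$\mathrm{Fill}_P(\mu z)\ge\mu2^n.\tag{4}$$

If $m/K^2$ exceeds a large constant, apply Lemma 10 with $\mu=1$ and $n=\Theta(m/K^2)$. This gives $\log\mathcal T_K(m)=\Omega(m/K^2)$. Together with $\mathcal T_K(m)\ge m-1$, it proves the lower bound of Theorem 6 for $(0,4)$, $(1,3)$ and $(2,2)$. Every pair with $d_B\ge2$ and $d\ge4$ dominates one of these. ∎

### 8.5 Proofs of Theorem 7 and Corollary 8

Apply Lemma 10 to the chain of doublers with $d_A=d_B=2$ and
$$K=1/\xi_0,\qquad n=\lfloor c_1m/K^2\rfloor,\qquad\mu=\lfloor c_1m/K\rfloor,$$
where $c_1$ is a small absolute constant. Taking $C$ large makes $n$ and $\mu$ exceed any given constant. The number of misplaced records is $\mu\ell L=\Omega(m)$.

We now fold the fourth axis into a bounded set. Let $\phi$ be the piecewise linear curve with $\phi(k)=e_k$ for integers $k\ge0$, where the $e_k$ are orthonormal. Then $\|\phi\|_2\le1$ and
$$\min(|t-t'|,1)/\sqrt2\ \le\ \|\phi(t)-\phi(t')\|_2\ \le\ \sqrt2\,|t-t'| .$$
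To check the left inequality, let $k\le t\le k+1$ and $t<t'$. If $t'\le k+1$, the distance is $\sqrt2(t'-t)$. If $k+1\le t'\le k+2$, the differences in coordinates $k$ and $k+2$ have absolute values summing to $t'-t$. If $t'\ge k+2$, the supports are disjoint and the distance is at least $1$.

Replace the fourth coordinate $t$ of each observation by $\phi(t)$. By the Johnson–Lindenstrauss lemma [13], the resulting B-parts and the origin can be mapped into $\mathbb R^{O(\log m)}$, fixing the origin, so that all Euclidean distances change by a factor in $[1/\sqrt2,\sqrt2]$. An original Euclidean distance $\rho$ between B-parts thus becomes a distance $\rho'$ with
$$\tfrac12\min(\rho,1)\le\rho'\le2\rho.\tag{5}$$
The A-parts are unchanged. They lie in $[0,2]\times[0,1]$, and some have first coordinate $2$. The new B-parts have norm at most $2$. So $2\le X_*\le3$.

(i) By (5), the $1/(8K)$-accurate factorization becomes $1/(4K)$-accurate. In particular it has level $\xi_0$.

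(ii) A factorization of level at most $1/48$ is $1/16$-accurate for the new sample. By (5), it is $1/8$-accurate for the old one. Lemma 10 and (4) give $T=\Omega(2^n)$.

(iii) Each swap moves two records, so $T\ge\mu\ell L/2=\Omega(m)$. By (5), some record is displaced by at least $1/(2L)$, so $\xi\ge1/(6L)=\Omega(\xi_0)$.

Choosing $c$ small enough proves Theorem 7. ∎

For Corollary 8, put
$$\bar x=\frac1m\sum_iy_ix_i,\qquad \Lambda=\frac{\alpha_2}m\sum_ix_ix_i^\top+\gamma\Gamma,$$
and define $\hat\Lambda$ in the same way from the $\hat x_i$. Since $\pi$ preserves labels, $\bar x$ is the same for both samples. The optimality conditions read $\Lambda\theta^*=-\alpha_1\bar x/2=\hat\Lambda\hat\theta$, so
$$\hat\theta-\theta^*=\hat\Lambda^{-1}(\Lambda-\hat\Lambda)\theta^* .$$
By (i), $\|\hat x_i-x_i\|_2\le\xi_0X_*$ for all $i$. Hence, in operator norm, $\|\Lambda-\hat\Lambda\|\le3\alpha_2\xi_0X_*^2$. Also $\|\hat\Lambda^{-1}\|\le1/(\alpha_2X_*^2)$. This proves the first claim.

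For the second, consider any factorization, of size $T$ and level $\xi$. If $\xi>c$, then (iii) gives $\xi^p(T/m)^q\ge c^{p+q}$. Otherwise, (ii) and (iii) give
$$\xi^p(T/m)^q\ge(c\xi_0)^p\big(2^{c\log^2m}/m\big)^q,$$
which tends to infinity. ∎
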